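# Finite-Dimensional Crossed $n$-Cubes and Homotopy Types of Lie Algebras

Claude

*Autonomous unpublished manuscript*

**Keywords:** Ado's theorem, Crossed $n$-cubes, $L_\infty$-algebras, Levi decomposition, Moore complex

**2010 AMS:** 17B55, 17B56, 18G30, 55U10

## Abstract

In characteristic zero, a homotopy 1-type of Lie algebras with finite-dimensional homotopy groups comes from a finite-dimensional crossed module exactly when its 3-cohomology class vanishes on a Levi subalgebra. We solve the corresponding problem for every $n$. Let $\mathfrak g$ be an $n$-type of Lie algebras in characteristic zero with finite-dimensional homotopy groups, and let $\mathfrak s$ be the semisimple quotient of $\pi_0\mathfrak g$. We prove that $\mathfrak g$ has a finite-dimensional model which is a dg Lie algebra together with higher brackets of one kind only: central multiples of the generators of $H^*(\mathfrak s)$. To each generator we attach a class in $H^*(\mathfrak g;\mathfrak g)$. A finite-dimensional crossed $n$-cube models $\mathfrak g$ if and only if these classes vanish. A finite-dimensional representation faithful on homotopy groups exists if and only if their constant terms vanish. For Lie algebras in positive characteristic, and for unital commutative algebras over any field, every $n$-type with finite-dimensional homotopy groups has a finite-dimensional crossed $n$-cube model.

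## 1. Introduction

Loday [12] and Porter [16] showed that the $n$-type of a simplicial group can be described by a strict algebraic structure, a crossed $n$-cube. Ellis [5] defined crossed $n$-cubes of algebras. Gürmen Alansal and Ulualan [8] obtained a crossed square from the pairings in the Moore bicomplex of a bisimplicial commutative algebra, and proposed the same study for Lie algebras.

Such a model can be written down by finitely many structure constants if it is finite-dimensional, so one wants to know when this can be arranged. Ellis [6] proved that $n$-types with finite homotopy groups have finite models. Raedschelders and Stevenson [20] constructed finite-dimensional models of proper connective associative dg algebras.

Lie algebras behave differently. Hochschild [10] settled the case $n=1$ in the language of kernels: in characteristic zero, the class in $H^3(\pi_0;\pi_1)$ must vanish on a Levi subalgebra. Thus the string Lie 2-algebra of Baez and Crans [1] has only infinite-dimensional strict models, such as those in [2, 22]. Rogers and Wolfson [21] integrate real finite type Lie $\infty$-algebras to finite-dimensional objects, but these objects are weak. To our knowledge, no criterion for finite-dimensional strict models was known for $n\ge2$.

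Let $\mathfrak g$ be an $n$-type of Lie algebras in characteristic zero with finite-dimensional homotopy groups. Let $u_1,\dots,u_l$ be the exterior generators of the cohomology of the semisimple quotient $\mathfrak s$ of $\pi_0\mathfrak g$. We have three aims.

The first is a normal form valid for every such $\mathfrak g$. Within finite dimensions, all higher brackets can be removed except the cocycles $u_i$ multiplied by central elements (Theorem 5.3).

The second is to decide when these can be removed too. We define classes $\kappa_1,\dots,\kappa_l\in H^*(\mathfrak g;\mathfrak g)$. They vanish exactly when $\mathfrak g$ has a finite-dimensional crossed $n$-cube or dg Lie model, and exactly when $\mathfrak g$ has a Levi decomposition (Theorem 5.5). In particular such models exist whenever $\pi_0\mathfrak g$ is solvable. The direct analogue of Hochschild's condition is insufficient already for crossed squares (Section 4.2).

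The third is Ado's theorem for $n$-types. A finite-dimensional representation faithful on $\pi_*\mathfrak g$ exists exactly when the constant terms of the $\kappa_i$ vanish (Theorem 6.1).

Section 7 shows that strict finite-dimensional models are unobstructed for commutative algebras and in positive characteristic.

Several of our tools are borrowed. Twisting by a torus is the classical nilshadow construction, used for minimal models by Kasuya [11]. The auxiliary algebra $R^\natural$ is suggested by relative Malcev completion [17]. Truncating a free resolution by weight is a familiar device; compare [20]. The splitting in Proposition 3.3 is the argument that splits odd spheres off a rational space [15].

## 2. Preliminaries

Throughout, $n\ge1$. Until Section 7 the ground field $k$ has characteristic zero.

By a *crossed $n$-cube* we mean an $n$-simplicial algebra $E$ whose Moore complex has length at most 1 in each direction. This is equivalent to the definition in [5]; for the passage to a crossed square see [8, Proposition 5.1]. It is *finite-dimensional* if its Moore complex is, or equivalently if every $E_{p_1,\dots,p_n}$ is. Its homotopy type is that of its diagonal.

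The Moore complex $NE$ of a simplicial Lie algebra is a dg Lie algebra under the shuffle bracket [19]. We compare homotopy types through this functor, and regard dg Lie algebras as $L_\infty$-algebras. Except for $\operatorname{End}(M)$ in Section 6, these lie in homological degrees $\ge0$. The bracket $\ell_j$ has degree $j-2$, and $\pi_*$ is the homology of $\ell_1$. A morphism $\varphi=(\varphi_j)$ is a *weak equivalence* if $\varphi_1$ is a quasi-isomorphism.

A *finite-dimensional $n$-type* is a weak equivalence class whose $\pi_i$ are finite-dimensional and vanish for $i>n$. It has a minimal model ($\ell_1=0$), unique up to isomorphism, and weak equivalences have weak inverses [13, Chapter 10].

For finite-dimensional $\mathfrak g$, let $C(\mathfrak g)=(\Lambda\mathfrak g^\vee,d)$ be the Chevalley–Eilenberg algebra, where $\mathfrak g^\vee$ has $\mathfrak g_i^*$ in degree $i+1$. Morphisms correspond contravariantly to maps of these dg algebras. An *isotopy* is an isomorphism with $\varphi_1=\mathrm{id}$. An isotopy of minimal algebras does not change $\ell_2$. Up to a shift, $H^*(\mathfrak g;\mathfrak g)$ is the cohomology of $(\operatorname{Der}C(\mathfrak g),[d,-])$.

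An *action* of a Lie algebra on an $L_\infty$-algebra $\mathfrak m$ will always be by linear maps of degree zero which are derivations of every $\ell_j$. We use three constructions.

**(a)** If $\mathfrak q$ acts on $\mathfrak m$, there is a semidirect product $\mathfrak q\ltimes\mathfrak m$. Its brackets $\ell_j$, $j\ge3$, vanish when an argument lies in $\mathfrak q$. Equivariant morphisms extend by the identity of $\mathfrak q$.

**(b)** Let an abelian Lie algebra $\mathfrak t$ act on $\mathfrak m$. Let $\theta:\mathfrak m\to\mathfrak t$ be linear of degree zero and vanish on $\mathfrak t\cdot\mathfrak m$ and on the images of all $\ell_j$. The graph of $\theta$ is a subalgebra $\mathfrak m^\theta\subset\mathfrak t\ltimes\mathfrak m$. It differs from $\mathfrak m$ only in $\ell_2$, and $(\mathfrak m^{-\theta})^\theta=\mathfrak m$. An equivariant weak equivalence compatible with the maps $\theta$ restricts to a weak equivalence of graphs.

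**(c)** For cocycles $\gamma_i\in C(\mathfrak m)$ of degree at least 2, define $\mathfrak m\langle\gamma_i\rangle$ by adjoining to $C(\mathfrak m)$ generators $w_i$ with $dw_i=\gamma_i$. By the five lemma, a weak equivalence $\varphi:\mathfrak m'\to\mathfrak m$ induces a weak equivalence $\mathfrak m'\langle\varphi^*\gamma_i\rangle\to\mathfrak m\langle\gamma_i\rangle$.

We also need the following results.

**(F1)** (Chevalley–Eilenberg, Koszul [23].) If $\mathfrak s$ is semisimple, $H=(\Lambda\mathfrak s^\vee)^{\mathfrak s}$ is an exterior algebra on generators $u_1,\dots,u_l$ of odd degrees $m_i\ge3$. For a finite-dimensional module $M$, the subcomplex $H\otimes M^{\mathfrak s}\subset C^*(\mathfrak s;M)$ has zero differential, and its inclusion is a quasi-isomorphism.

**(F2)** (Goldman–Millson [7]; see [4].) Consider cochain dg Lie algebras which are finite-dimensional in each degree and carry an extra grading by positive integers. A quasi-isomorphism preserving the extra grading induces a bijection on gauge classes of Maurer–Cartan elements.

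**(F3)** (Mostow [14].) In a linear algebraic group over $k$, every reductive subgroup lies in a reductive complement to the unipotent radical.

## 3. Obstruction Classes for Lie $n$-Types

Let $\mathfrak g$ be a finite-dimensional minimal $L_\infty$-algebra. Then $\mathfrak g$ is a module over the Lie algebra $\mathfrak g_0$ through $\operatorname{ad}x=\ell_2(x,-)$. Choose a Levi decomposition $\mathfrak g_0=\mathfrak s\ltimes\mathfrak r$.

**Lemma 3.1.** *After an isotopy, there are an abelian Lie algebra $\mathfrak t$ acting on $\mathfrak g$ and a homomorphism $\theta:\mathfrak g_0\to\mathfrak t$ such that:*

1. *$\mathfrak t\cdot\mathfrak s=0$ and $\mathfrak t\cdot\mathfrak g_0\subset[\mathfrak g_0,\mathfrak r]$;*
2. *$\mathfrak g$ is a faithful, completely reducible module over $\mathfrak q=\mathfrak s\times\mathfrak t$;*
3. *the operators $\operatorname{ad}x-\theta(x)$, $x\in\mathfrak r$, lie in a Lie algebra of nilpotent operators on $\mathfrak g$.*

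*Proof.* Let $\mathfrak b$ be the algebraic hull of $\operatorname{ad}\mathfrak r$ in $\mathfrak{gl}(\mathfrak g)$, and let $\mathfrak u$ be its ideal of nilpotent elements. The hull of $\operatorname{ad}\mathfrak g_0$ is $\mathfrak a=\operatorname{ad}\mathfrak s\oplus\mathfrak b$. By (F3),
$$\mathfrak a=(\operatorname{ad}\mathfrak s\times\mathfrak t)\ltimes\mathfrak u,\qquad \mathfrak b=\mathfrak t\oplus\mathfrak u,$$
where $\mathfrak t$ is the Lie algebra of a torus $T$. Let $\theta(x)$ be the $\mathfrak t$-component of $\operatorname{ad}x$. This gives 2 and 3.

The derivations of $\ell_2$ sending $\mathfrak g_0$ into $[\mathfrak g_0,\mathfrak r]$ form an algebraic Lie algebra containing $\operatorname{ad}\mathfrak r$, hence $\mathfrak t$. Since $\mathfrak t$ commutes with $\operatorname{ad}\mathfrak s$, the space $\mathfrak t\cdot\mathfrak s$ is central in $\mathfrak g_0$. Thus $\mathfrak t\cdot\mathfrak s=\mathfrak t\cdot[\mathfrak s,\mathfrak s]=0$.

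It remains to make $\mathfrak t$ respect the higher brackets. The automorphisms of $C(\mathfrak g)$ form a linear algebraic group $G$. Taking linear parts maps $G$ to $GL(\mathfrak g)$ with unipotent kernel. For $x\in\mathfrak g_0$, let $\iota_x$ be contraction with $x$. Then $[d,\iota_x]\in\operatorname{Lie}G$ has linear part $\pm\operatorname{ad}x$. Hence the image of $G$ contains $T$, and $T$ lifts to $G$ by (F3). A $T$-equivariant section of $C^+\to C^+/(C^+)^2=\mathfrak g^\vee$ gives the required isotopy. $\square$

Put
$$R=\mathfrak r\oplus\mathfrak g_1\oplus\mathfrak g_2\oplus\cdots,\qquad V=R^\vee,\qquad\mathfrak d=\operatorname{Der}(\Lambda V).$$
On $C(\mathfrak g)=\Lambda\mathfrak s^\vee\otimes\Lambda V$ write $d=\delta+D$, where $\delta$ is the differential of $C^*(\mathfrak s;\Lambda V)$. The derivations of $C(\mathfrak g)$ vanishing on $\mathfrak s^\vee$ form the dg Lie algebra
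$$\mathfrak c=\Lambda\mathfrak s^\vee\otimes\mathfrak d=C^*(\mathfrak s;\mathfrak d),$$
with differential $[\delta,-]$. It is finite-dimensional in each degree, and $D$ is a Maurer–Cartan element of it. By (F1), the inclusion of $\mathfrak h=H\otimes\mathfrak d^{\mathfrak s}$ in $\mathfrak c$ is a quasi-isomorphism. We call $(\mathfrak g,\mathfrak s)$ *reduced* if $D\in\mathfrak h$.

Consider an element of $\Lambda^j\mathfrak s^\vee\otimes\mathfrak d$ whose second factor sends $V$ into $\Lambda^pV$ and lowers degree by $e$. Give it *height* $3(p-1)+2e$. Height is additive under brackets and is preserved by $[\delta,-]$. Let $\mathfrak c_+$ and $\mathfrak h_+$ be the parts of positive height.

In degree 1 we have $e=j-1$, so the height is $3p+2j-5$. By minimality, the components of $D$ have $p+j\ge2$. The component $(p,j)=(1,1)$ has been put into $\delta$, and the component $(0,2)$ vanishes because $\mathfrak s$ is a subalgebra. Therefore $D\in\mathfrak c_+$.

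In degree 0 the height is $3p+2j-3$, which is positive exactly when $p+j\ge2$. Since isotopies fix the elements of degree 1 in $C(\mathfrak g)$, the gauge transformations of $\mathfrak c_+$ are exactly the isotopies.

**Lemma 3.2.** *(i) The algebra $\mathfrak g$ is isotopic to a reduced algebra which also has the properties in Lemma 3.1.*

*(ii) Let $(\mathfrak g,\mathfrak s)$ and $(\mathfrak g',\mathfrak s')$ be reduced and weakly equivalent. They can be identified by a linear isomorphism preserving $\ell_2$ and the Levi subalgebras, in such a way that $D'=e^\xi De^{-\xi}$ for some $\xi\in\mathfrak h_+$ of degree 0.*

*Proof.* (i) Apply Lemma 3.1, and then apply (F2) to the inclusion of $\mathfrak t$-invariants $\mathfrak h_+^{\mathfrak t}\subset\mathfrak c_+^{\mathfrak t}$.

(ii) Choose an isomorphism $f:\mathfrak g\to\mathfrak g'$. By Malcev's conjugacy theorem, $f_1^{-1}\mathfrak s'=e^{\operatorname{ad}x}\mathfrak s$ for some $x\in[\mathfrak g_0,\mathfrak r]$. Such an $x$ acts nilpotently on every finite-dimensional module, so $[d,\iota_x]$ is nilpotent in each degree. Composing $f$ with $\exp(\pm[d,\iota_x])$, we may assume that $f_1\mathfrak s=\mathfrak s'$. After identification by $f_1$, the map $f$ is an isotopy. Thus $D$ and $D'$ are gauge equivalent in $\mathfrak c_+$, and hence in $\mathfrak h_+$ by (F2). $\square$

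Now let $\mathfrak g$ be reduced. Then $[\delta,D]=0$ and $D^2=0$. Write $H=\Lambda(v_1,\dots,v_l)$, where $v_i$ is a free generator of degree $m_i$ standing for $u_i$. Define an $L_\infty$-algebra $R^\natural$ by
$$C(R^\natural)=\bigl(\Lambda(v_1,\dots,v_l)\otimes\Lambda V,\ D\bigr),\qquad Dv_i=0.$$
Thus $R^\natural=R\oplus\langle p_1,\dots,p_l\rangle$, where $p_i$ is dual to $v_i$ and has degree $m_i-1$. All brackets take values in $R$. The subalgebra $R$ is minimal, and its differential $D_0$ on $\Lambda V$ is obtained by setting $v_i=0$. The Lie algebra $\mathfrak s$ acts on $R^\natural$ and on $R$.

The derivation $[\partial/\partial v_i,D]$ lies in $\mathfrak h$ and has degree $1-m_i$. As a derivation of $C(\mathfrak g)$ it commutes with $\delta$ and with $D$. We define the *obstruction classes* and the *periods* by
$$\kappa_i=\text{the class of }[\partial/\partial v_i,D]\text{ in }H^*(\mathfrak g;\mathfrak g),\qquad a_i=\ell_1(p_i)\in\mathfrak g_{m_i-2}.$$
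Up to sign, $a_i$ is the constant term of $[\partial/\partial v_i,D]$, that is, the coefficient of $u_i$ in the restriction of $\ell_{m_i}$ to $\mathfrak s$. The name is suggested by the integration theory of Henriques [9], which we do not use.

We say that an $n$-type has a *Levi decomposition* if it has a model $\mathfrak s'\ltimes R'$ in which $\mathfrak s'$ is semisimple, $R'$ is a finite-dimensional $L_\infty$-algebra and $\pi_0R'$ is solvable.

**Proposition 3.3.** *For a reduced algebra $\mathfrak g$ the following are equivalent:*

1. *$\kappa_1=\dots=\kappa_l=0$;*
2. *$\mathfrak g$ is isomorphic to $\mathfrak s\ltimes R$;*
3. *$\mathfrak g$ has a Levi decomposition.*

*The vanishing of all the periods also depends only on the homotopy type, and $\ell_2(a_i,R)=0$ for all $i$.*

*Proof.* We first show that 1 is equivalent to the following condition.

$(*)$ Each $\partial/\partial v_i$ extends from $H$ to an $\mathfrak s$-invariant derivation $\eta_i$ of $H\otimes\Lambda V$ commuting with $D$.

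Condition $(*)$ says that $[\partial/\partial v_i,D]$ is exact in $(\mathfrak h,[D,-])$. Filtering by height shows that the inclusion $(\mathfrak h,[D,-])\to(\mathfrak c,[d,-])$ is a quasi-isomorphism. Every derivation of $C(\mathfrak g)$ of degree $-m_i\le-3$ vanishes on $\mathfrak s^\vee$ and so lies in $\mathfrak c$. This proves the equivalence.

$1\Rightarrow2$. Put $\Phi_i=\mathrm{id}-v_i\eta_i$. Since $v_i^2=0$ and $Dv_i=0$, this is an equivariant dg algebra endomorphism of $H\otimes\Lambda V$. It kills $v_i$, fixes the other $v_j$, and is the identity modulo $v_i$. Hence $\Phi_1\cdots\Phi_l$ induces an equivariant section
$$(\Lambda V,D_0)\longrightarrow(H\otimes\Lambda V,D)$$
of the projection. Its $H$-linear extension is the identity modulo the nilpotent ideal generated by the $v_i$, so it is an isomorphism. Extend scalars from $H$ to $\Lambda\mathfrak s^\vee$. The resulting isomorphism commutes with $\delta$, because it is equivariant and $H$ consists of cocycles. Thus $C(\mathfrak s\ltimes R)\cong C(\mathfrak g)$.

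$2\Rightarrow3$ is clear.

$3\Rightarrow1$. Homotopy transfer along an equivariant contraction allows us to take $R'$ minimal. Then $\mathfrak s'\ltimes R'$ is reduced and $D'$ does not involve the $v_i$. With $\xi$ as in Lemma 3.2(ii), the derivations $\eta_i=e^{-\xi}(\partial/\partial v_i)e^{\xi}$ satisfy $(*)$.

The periods vanish exactly when $R^\natural$ is minimal. By Lemma 3.2(ii), the isomorphism class of $R^\natural$ depends only on the homotopy type. Finally, let $y\in R$. Since $\ell_1$ is a derivation of $\ell_2$ and vanishes on $R$,
$$\ell_2(a_i,y)=\pm\ell_1\ell_2(p_i,y)=0.\qquad\square$$

## 4. Low Dimensional Cases

We compute the classes for small $n$, and indicate what Theorems 5.5 and 6.1 then say. The component of $D$ in $H^j\otimes\mathfrak d^{\mathfrak s}$ vanishes for $j>n+2$, and $H^1=H^2=H^4=0$. So for $n\le2$ only the generators $u_i$ of degree 3 occur.

### 4.1. The case $n=1$ and crossed modules

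Here $[\partial/\partial v_i,D]$ is contraction with $\pm a_i\in\mathfrak g_1^{\mathfrak s}$, and there are no nonzero derivations of degree $-3$. Thus $\kappa_i=0$ if and only if $a_i=0$. The element $\sum u_i\otimes a_i$ represents, up to sign, the restriction of $[\ell_3]$ to $H^3(\mathfrak s;\mathfrak g_1)$. This is Hochschild's condition.

### 4.2. The case $n=2$ and crossed squares

The derivation $[\partial/\partial v_i,D]$ now has two components,
$$a_i\in\mathfrak g_1^{\mathfrak s},\qquad b_i\in\operatorname{Hom}_{\mathfrak s}(\mathfrak r,\mathfrak g_2).$$
The second is the coefficient of $u_i$ in the restriction of $\ell_4$ to $\Lambda^3\mathfrak s\otimes\mathfrak r$. The elements of degree $-3$ in $\mathfrak h$ are the contractions with $z\in\mathfrak g_2^{\mathfrak s}$. Hence
$$\kappa_i=0\iff a_i=0\ \text{ and }\ b_i=\ell_2(-,z)\ \text{ for some }z\in\mathfrak g_2^{\mathfrak s}.$$

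For example, take $\mathfrak g_0=\mathfrak{gl}_2$, $\mathfrak g_1=0$, the trivial module $\mathfrak g_2=k$, and $\ell_4=u_1\wedge\operatorname{tr}$. This cocycle vanishes on $\mathfrak{sl}_2$, and $a_1=0$, but $\kappa_1\ne0$. So this 2-type has a faithful finite-dimensional representation but no finite-dimensional crossed square model.

### 4.3. An example with $n=3$

Adjoin to $C(\mathfrak{sl}_2)$ generators $x,y$ of degrees $2,4$ with $dx=0$ and $dy=u_1x$. Then $\kappa_1$ is represented by $x\,\partial/\partial y$. For a derivation $\xi$ of degree $-3$, the element $[d,\xi]y$ lies in $\Lambda^2\mathfrak s^\vee$, so $\kappa_1\neq0$. Thus even a section of $\mathfrak g\to\pi_0\mathfrak g$ does not guarantee a finite-dimensional strict model.

## 5. Crossed $n$-Cubes and Lie $n$-Types

Fix a reduced model as in Lemma 3.2(i). Then $\mathfrak q=\mathfrak s\times\mathfrak t$ acts on $R^\natural$ and $R$, trivially on the $p_i$. The map $\theta$, extended by zero in positive degrees, is $\mathfrak q$-invariant and satisfies the conditions of (b). Let $\mathfrak n$ be either $(R^\natural)^{-\theta}$ or $R^{-\theta}$.

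**Lemma 5.1.** *The space $\mathfrak n$ has a $\mathfrak q$-invariant grading by positive integers, called weights, such that every $\ell_j$, $j\geq1$, strictly raises total weight.*

*Proof.* The twisted bracket of $x\in\mathfrak r$ and $y\in R$ is
$$(\operatorname{ad}x-\theta(x))y+\theta(y)x.$$
It lies in $\ker\theta$, and its last term vanishes for $y\in\ker\theta$. By Lemma 3.1(3) and Engel's theorem, $\mathfrak r$ is nilpotent on $R$ for this bracket. Split the resulting lower central filtration of each $R_i$ by $\mathfrak q$-invariant complements. This divides $V$ into invariant blocks.

Order the generators of $C(\mathfrak n)$ as follows. First come the $v_i$, if present. Then come the blocks of $V$, by increasing degree and, within a degree, by increasing depth in the filtration.

Let $y\in V$ have degree $m$. Since $R$ is minimal, $dy$ contains no element of $V$ of degree $m+1$. An element of $V$ of degree $m$ can occur only multiplied by a generator of degree 1, and these terms describe the twisted bracket with $\mathfrak r$. Hence $dy$ involves only earlier blocks.

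Recursively give each block a positive weight larger than the weight of every monomial in its differential. Dualizing proves the lemma. $\square$

Let $w$ be the largest weight in $\mathfrak n$ (put $w=0$ if $\mathfrak n=0$). Let $F$ be Quillen's dg Lie algebra of $\mathfrak n$ [19, 13]. It is the free graded Lie algebra on the desuspension $W$ of $\bigoplus_{j\ge1}\operatorname{Sym}^j(\mathfrak n[1])$. Its differential is $\partial=\partial_0+\partial_1$, where $\partial_0$ comes from the coproduct and $\partial_1$ from the brackets of $\mathfrak n$. There is a canonical equivariant morphism $\varphi:\mathfrak n\to F$, whose component $\varphi_j$ is the inclusion of the $j$th summand of $W$. By Koszul duality, $\varphi_1:(\mathfrak n,0)\to(F,\partial_0)$ is a quasi-isomorphism.

The weights extend to $F$, and each weight space is finite-dimensional. The map $\partial_0$ preserves weight and raises bracket length. The map $\partial_1$ raises weight and preserves bracket length. So the weights greater than $w$ span a dg ideal, and the quotient $L$ is a finite-dimensional dg Lie algebra on which $\mathfrak q$ acts.

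The linear maps $\theta$ and $v_i$ on $\mathfrak n$ kill the images of all $\ell_j$. They therefore extend to invariant dg Lie morphisms from $L$ to abelian algebras, vanishing on the images of $\varphi_j$ for $j\ge2$. We keep the same letters for these extensions.

**Lemma 5.2.** *The morphism $\varphi:\mathfrak n\to L$ is a weak equivalence. There are also a levelwise finite-dimensional simplicial Lie algebra $E$ with a $\mathfrak q$-action, an invariant morphism $\theta:E\to\mathfrak t$, and an equivariant quasi-isomorphism $L\to NE$ compatible with $\theta$.*

*Proof.* Filter $\varphi_1$ by weight. The filtration is finite, and the associated graded map is the part of $(\mathfrak n,0)\to(F,\partial_0)$ of weight at most $w$. This proves the first claim.

Let $N^*$ be the left adjoint of the Moore complex functor [19, I.4]. Each level of $N^*F$ is the free Lie algebra on the degeneracies of a basis of $W$. Each basis element $x$ lies in the Moore complex, and its one remaining face is the image of $\partial x$. Give every degeneracy of $x$ the weight of $x$. Then no simplicial operator lowers weight. Let $E$ be the quotient by the weights greater than $w$. It is levelwise finite-dimensional. The action, the map $\theta$ and the map $L\to NE$ are obtained by adjunction.

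Filter $L\to NE$ by the sum of weight and bracket length. This filtration is finite, and $\partial$ strictly raises it. The associated graded map is therefore the part of weight at most $w$ of
$$\operatorname{Lie}(W)\longrightarrow N\operatorname{Lie}(\Gamma W),$$
where $W$ has zero differential and $\Gamma$ is the Dold–Kan functor. The shuffle map $W^{\otimes j}\to N((\Gamma W)^{\otimes j})$ is a $\Sigma_j$-equivariant quasi-isomorphism. In characteristic zero it follows that the displayed map is a quasi-isomorphism. $\square$

We can now give the normal form.

**Theorem 5.3.** *Let $\mathfrak g$ be a finite-dimensional $n$-type of Lie algebras over a field of characteristic zero, and let $\mathfrak s$ be the quotient of $\pi_0\mathfrak g$ by its radical. There are a finite-dimensional dg Lie algebra $K$ in degrees $0,\dots,n$, a surjective morphism $K\to\mathfrak s$, $x\mapsto\bar x$, and central cycles $c_i\in K_{m_i-2}$ with the following property. The space $K$, with its own differential and bracket and with the higher brackets*
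$$\ell_m(x_1,\dots,x_m)=\sum_{i:\,m_i=m}u_i(\bar x_1,\dots,\bar x_m)\,c_i\qquad(m\ge3),\tag{5.1}$$
*is an $L_\infty$-algebra weakly equivalent to $\mathfrak g$.*

*Proof.* The substitutions $v_i\mapsto u_i$ and $w_i\mapsto0$ define a morphism
$$\mathfrak g\longrightarrow(\mathfrak s\ltimes R^\natural)\langle u_i-v_i\rangle.$$
Its linear part is injective. The cokernel is spanned by the $p_i$ and the duals $c_i$ of the $w_i$, with differential $p_i\mapsto\pm c_i$. So this morphism is a weak equivalence.

Take $\mathfrak n=(R^\natural)^{-\theta}$ and put $L'=\mathfrak s\ltimes L^\theta$. By Lemma 5.2, (a) and (b), there is a weak equivalence $\mathfrak s\ltimes R^\natural\to L'$. It pulls the cocycles $u_i,v_i$ on $L'$ back to the cocycles with the same names. By (c), $\mathfrak g$ is weakly equivalent to $L'\langle u_i-v_i\rangle$.

The $v_i$ are linear forms on $L'$. Hence $K'=L'\langle-v_i\rangle$ is a finite-dimensional dg Lie algebra, and the $c_i$ are central cycles in it. Restoring the $u_i$ adds exactly the brackets (5.1), after adjusting the signs of the $c_i$.

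Finally, $K'_{>n}+\partial K'_{n+1}$ is an ideal for all the brackets. It is acyclic because $\pi_i\mathfrak g=0$ for $i>n$. Let $K$ be the quotient. $\square$

The next lemma is the décalage construction of Porter [16] and of Bullejos, Cegarra and Duskin [3]. We include a proof to keep track of dimensions.

**Lemma 5.4.** *A levelwise finite-dimensional simplicial Lie algebra $E$ with $\pi_iE=0$ for $i>n$ has the homotopy type of a finite-dimensional crossed $n$-cube.*

*Proof.* We construct a crossed $n$-cube $Q_nE$ whose diagonal is naturally weakly equivalent to $E$. The functor $Q_n$ will lift an additive functor on simplicial vector spaces.

Let $Q_1E$ be the nerve of the fundamental groupoid of $E$. Its Moore complex is the crossed module $NE_1/\partial NE_2\to NE_0$.

For $n\ge2$, let $P$ be the décalage of $E$, so that $P_q=E_{q+1}$. It has no higher homotopy groups, and $P\to E$ is levelwise surjective. Let $J$ be the kernel. Then $\pi_iJ\cong\pi_{i+1}E$ for $i\ge1$. Form the bisimplicial algebra
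$$B_{p,\bullet}=P\times_E\dots\times_EP\qquad(p+1\text{ factors}).$$
Its diagonal is weakly equivalent to $E$, and its Moore complex in the first direction is $J\to P$. As simplicial vector spaces, $B_{p,\bullet}\cong P\oplus J^p$. So $B_{p,\bullet}$ has no homotopy above degree $n-1$.

Define $(Q_nE)_p=Q_{n-1}(B_{p,\bullet})$. By induction this is levelwise finite-dimensional, has the right homotopy type, and has Moore length at most 1 in the last $n-1$ directions. An additive functor applied levelwise commutes with the Moore complex, so the same holds in the first direction. $\square$

**Theorem 5.5.** *Let $\mathfrak g$ be a finite-dimensional $n$-type of Lie algebras over a field of characteristic zero. The following are equivalent:*

1. *$\mathfrak g$ is modelled by a finite-dimensional crossed $n$-cube;*
2. *$\mathfrak g$ is modelled by a levelwise finite-dimensional simplicial Lie algebra;*
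3. *$\mathfrak g$ is modelled by a finite-dimensional dg Lie algebra;*
4. *$\mathfrak g$ has a Levi decomposition;*
5. *$\kappa_1=\dots=\kappa_l=0$.*

*They hold whenever $\pi_0\mathfrak g$ is solvable.*

*Proof.* For $1\Rightarrow2$ take the diagonal. The converse is Lemma 5.4. For $2\Rightarrow3$ truncate the Moore complex at degree $n$.

For $3\Rightarrow4$, let $K$ be a finite-dimensional dg Lie model. The surjection $K_0\to\mathfrak s$ splits by Levi's theorem. Thus $K=\mathfrak s\ltimes\ker(K\to\mathfrak s)$, and $\pi_0$ of the kernel is $\mathfrak r$.

Proposition 3.3 gives $4\Rightarrow5$. It also shows that 5 implies $\mathfrak g\cong\mathfrak s\ltimes R$ for our fixed reduced model. Apply Lemma 5.2 to $\mathfrak n=R^{-\theta}$. We obtain weak equivalences
$$\mathfrak s\ltimes R\longrightarrow\mathfrak s\ltimes L^\theta\longrightarrow\mathfrak s\ltimes(NE)^\theta=N(\mathfrak s\ltimes E^\theta),$$
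where $E^\theta$ is formed levelwise. This proves $5\Rightarrow2$.

If $\pi_0\mathfrak g$ is solvable, then $l=0$. $\square$

Over $\mathbb R$, condition 2 says that $\mathfrak g$ is the homotopy type of the Lie algebra of a levelwise finite-dimensional simplicial Lie group, because simply connected integration is functorial.

## 6. Faithful Representations

A *finite-dimensional representation* of $\mathfrak g$ is an $L_\infty$-morphism $\mathfrak g\to\operatorname{End}(M)$, where $M$ is a finite-dimensional chain complex. We call it *faithful* if $\pi_*\mathfrak g\to\operatorname{End}(H_*M)$ is injective. The existence of such a representation depends only on the homotopy type.

**Theorem 6.1.** *A finite-dimensional $n$-type of Lie algebras over a field of characteristic zero has a faithful finite-dimensional representation if and only if its periods $a_1,\dots,a_l$ vanish. In particular it has one whenever the conditions of Theorem 5.5 hold.*

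*Proof.* Let $\mathfrak g$ be minimal and let $M$ be faithful. By homotopy transfer we may assume that $M$ has zero differential. After a shift, $M$ lies in degrees greater than $n$. The extension $\mathfrak g\oplus M$ defined by the representation is then a finite-dimensional minimal $L_\infty$-algebra. Make it reduced by an isotopy; this does not change $\ell_2$.

The generators of degree at most $n+1$ generate a dg subalgebra of $C(\mathfrak g\oplus M)$, and the isotopy preserves it. This subalgebra defines a reduced model of $\mathfrak g$. The periods of this model in degrees at most $n$ are periods of $\mathfrak g\oplus M$. By the last assertion of Proposition 3.3 they act trivially on $M$, so they vanish. The remaining periods of $\mathfrak g$ vanish for degree reasons.

Conversely, suppose that the periods vanish. Use the notation of Section 5 with $\mathfrak n=(R^\natural)^{-\theta}$, which is now minimal. The substitution $v_i\mapsto u_i$ gives a morphism
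$$\mathfrak g\longrightarrow\mathfrak s\ltimes R^\natural=\mathfrak s\ltimes\mathfrak n^\theta\subset\mathfrak q\ltimes\mathfrak n$$
of minimal algebras with injective linear part. So it suffices to represent $\mathfrak q\ltimes\mathfrak n$ faithfully.

Let $A$ be the enveloping algebra $UF$ modulo the weights greater than $w$. It is a finite-dimensional dg algebra. It is a module over $\mathfrak q\ltimes F$, with $\mathfrak q$ acting by derivations and $F$ by left multiplication. Through $\varphi$ it becomes a representation of $\mathfrak q\ltimes\mathfrak n$.

The symmetrization isomorphism $\operatorname{Sym}F\to UF$ preserves differentials and weights. Hence $L$ is a direct summand of the complex $A$. So every nonzero $x\in\mathfrak n\cong H_*L$ sends the class of $1$ to a nonzero class.

Add to $A$ a faithful $\mathfrak q$-module on which $\mathfrak n$ acts as zero. If $(q,x)$ acts trivially on the homology of the sum, then $q=0$, and consequently $x=0$.

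Finally, the reduced algebra $\mathfrak s\ltimes R$ has zero periods, which gives the last assertion. $\square$

## 7. Commutative Algebras and Positive Characteristic

In this section "algebra" means either a Lie algebra over a field of characteristic $p>0$, or a unital commutative algebra over any field. We work in the $\infty$-category of simplicial algebras, which contains ordinary algebras as a full subcategory. Call $Y$ *finite* if $\bigoplus_i\pi_iY$ is finite-dimensional. The arguments combine Hochschild's dimension shifting [10] with Loday's cubes of fibrations [12].

**Lemma 7.1.** *If $Y$ is finite, there are a finite-dimensional ordinary algebra $B$ and a map $B\to Y$ which is surjective on $\pi_0$.*

*Proof.* In the commutative case, choose finitely many generators of $\pi_0Y$ and nonconstant monic polynomials $f_j$ annihilating them. The map $k[x]\to k[t]$, $x\mapsto f_j$, is flat. So $k[t]/(f_j)$ is the homotopy pushout of $k\leftarrow k[x]\to k[t]$, and it maps to $Y$ with $t$ going to the chosen generator. Let $B$ be the tensor product of these algebras.

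In the Lie case, start with $B=\pi_0Y$ and climb the finite Postnikov tower. The obstruction to lifting $B\to\tau_{\le m-1}Y$ to $\tau_{\le m}Y$ is natural in $B$ and lies in the Quillen cohomology group [18] $D^{m+1}(B;\pi_mY)=H^{m+2}(B;\pi_mY)$. It therefore suffices to prove the following: for finite-dimensional $B$ and $M$ and for $q\ge2$, every class in $H^q(B;M)$ vanishes on some finite-dimensional Lie algebra mapping onto $B$.

For $q=2$ take the extension defined by the class. For $q>2$, recall that $UB$ is a finite module over a finitely generated central subalgebra $Z$. Let $P_\bullet$ be a resolution of $k$ by finitely generated free $UB$-modules. Represent the class by $f:\Omega\to M$, where $\Omega\subset P_{q-1}$ is the image of $P_q$. Let $I\subset Z$ be the annihilator of $M$. By the Artin–Rees lemma, for some $e$ we have
$$\Omega\cap I^eP_{q-1}\subset I\Omega\subset\ker f.$$
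So $f$ factors through a submodule of the finite-dimensional module $P_{q-1}/I^eP_{q-1}$. The pushout is a finite-dimensional module $M'\supset M$ in which the class vanishes. Hence the class comes from $H^{q-1}(B;M'/M)$, and induction on $q$ finishes the proof. $\square$

**Proposition 7.2.** *For Lie algebras in positive characteristic, and for unital commutative algebras over any field, every finite-dimensional $n$-type $Y$ is modelled by a finite-dimensional crossed $n$-cube.*

*Proof.* We construct a cube $(A_S)$ indexed by $S\subset\{1,\dots,n\}$, with maps $A_S\to A_T$ for $S\subset T$ and with last vertex $Y$. Let $\Phi_S$ be the fibre of $A_S\to\lim_{T\supsetneq S}A_T$, computed in chain complexes. At the last vertex this is $Y$.

Suppose that $\Phi_T$ is connective and finite for all $T\supsetneq S$. The limit is an iterated extension of these $\Phi_T$. It is therefore connective and finite, and underlies the limit in simplicial algebras. Choose $A_S$ by applying Lemma 7.1 to it. Then $\Phi_S$ is connective and finite, and the induction continues.

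Let $M_S$ be the total fibre of $(A_T)_{T\subset S}$. It is an iterated extension of the $\Phi_T$ with $T\cap S=\emptyset$, so it is connective. It is also an iterated extension of the $A_T[-|T|]$ with $T\subset S$, none of which has homology in positive degrees. Thus $M_S$ is a finite-dimensional space in degree zero.

Take Čech nerves in all $n$ directions. For a map of complexes $A\to A'$ with fibre $M$, the $(p+1)$-fold fibre product is naturally $A\oplus M^p$. So every term of the resulting $n$-simplicial object is a finite sum of the $M_S$, and hence is an ordinary finite-dimensional algebra. In each direction it is the nerve of a groupoid, so it is a crossed $n$-cube. The realization of the Čech nerve of a map of complexes is its target. Hence the diagonal is equivalent to $Y$. $\square$

## 8. Conclusion

We have determined, over every field, which $n$-types of Lie algebras with finite-dimensional homotopy groups come from finite-dimensional crossed $n$-cubes. In characteristic zero all the obstructions come from the cohomology of the semisimple quotient of $\pi_0$. Its generators are the only higher brackets that a finite-dimensional model needs, and the classes attached to them govern both Levi's theorem and Ado's theorem. The two criteria agree for crossed modules and differ from crossed squares onwards.

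Our proofs use the vanishing of the homotopy groups in high degrees. They do not decide whether degreewise finite-dimensional strict models exist for unbounded homotopy types.
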